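# The Approximation Threshold of the Observable Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observable Wasserstein distance $\theta_p$ of Lopes dos Santos, Vicente Mauri, Mio and Needham is the largest Wasserstein $p$-distance between the projections of two probability measures by a real 1-Lipschitz function. It was proposed as a source of tractable lower bounds for optimal transport. We determine how well it can be approximated in polynomial time. For rational $p>1$ and any $\varepsilon>0$, the factor $(\log n)^{1/p-\varepsilon}$ cannot be achieved unless NP has quasi-polynomial-time algorithms. This holds already for uniform measures on two $n$-point subsets of the Euclidean plane that differ in a single point. Conversely, on any $n$-point metric space, we construct in polynomial time an observable that attains $\theta_p$ within a factor $O((\log n)^{1/p})$. Under the Exponential Time Hypothesis, this factor is optimal up to a power of $\log\log n$. On planar graphs, the lower bounds extend to the top level of the hierarchy of distance-based observables.

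## 1 Introduction

The aim of this paper is to find out how much of the observable Wasserstein distance an efficient algorithm can recover. Let $\Lambda(X)$ be the set of 1-Lipschitz functions $f\colon X\to\mathbb R$ on a metric space $(X,d)$, called *observables*. Lopes dos Santos, Vicente Mauri, Mio and Needham [9] define
$$
\theta_p(\mu,\nu)=\sup_{f\in\Lambda(X)} w_p(f_\sharp\mu,f_\sharp\nu)\le w_p(\mu,\nu),
$$
where $w_p$ is the Wasserstein $p$-distance. As with the sliced and max-sliced distances [13, 3], the attraction is that each term of the supremum is computed by sorting.

The difficulty is to find a good observable. For $p=1$ this is a linear program, because $\theta_1=w_1$ [9, Section 4], and on the real line the identity map is optimal. For the general case, [9] restricts the supremum to minima of $j+1$ functions $\eta_i\,d(\cdot,a_i)$, with $\eta_i\in[0,1]$ and $a_i\in X$. This gives a hierarchy $\theta_{p,0}\le\theta_{p,1}\le\cdots\le\theta_{p,\infty}\le\theta_p$ in which sharpness is traded for running time. A fixed level can lose a polynomial factor. For example, if all nonzero distances are $1$ and $\mu,\nu$ are uniform on disjoint $n$-point sets, then $\theta_p=1$ while $\theta_{p,j}\le((j+1)/n)^{1/p}$. The discussion in [9] accordingly proposes more expressive families of observables, including learned ones.

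We show how far any such proposal can go. Say that an algorithm *approximates $\theta_p$ within a factor $F$* if it returns a number between $\theta_p/F$ and $\theta_p$. For measures on $n$ points and rational $p>1$, the best factor achievable in polynomial time is
$$
(\log n)^{1/p+o(1)},
$$
provided that NP does not have quasi-polynomial-time algorithms. The lower bound, Theorem 3, holds for uniform measures on two planar point clouds that differ in one point. For these measures $w_p$ itself is an assignment problem, so $\theta_p$ is harder to compute than the distance it was designed to replace. The upper bound, Theorem 10, holds on every finite metric space and for arbitrary weights. It produces $O(\log n)$ observables, independent of $p$, the best of which is within a factor $O((\log n)^{1/p})$ of optimal.

We know of no earlier hardness result or approximation guarantee of this kind for $\theta_p$. The closest result is due to Wang, Boedihardjo and Xie [16], who prove that exact computation of the kernel max-sliced 2-Wasserstein distance is NP-hard. There the projections range over the unit ball of a reproducing kernel Hilbert space, and the reduction is from fair principal component analysis. Nguyen [12] observes that one observable need not recover $w_2$, and optimizes several jointly Lipschitz projections by gradient methods.

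Our lower bound comes from viewing $\theta_p$ as a common subsequence problem. When two clouds differ in one point, $n\,w_p^p(f_\sharp\mu,f_\sharp\nu)$ is a sum of $p$th powers of gaps in the image of $f$. Every chain of data points joining the two exceptional points must cross all of these gaps, in order. We adapt the reductions to longest common subsequence of Maier [10] and of Jiang and Li [8], and iterate them in the manner of a graph product [5]. As in Bhangale, Chakraborty and Kumar [2], letters are then replaced by codewords. Our codewords are sets of length scales, and a scale missing from a codeword acts as a barrier. Since such codewords overlap heavily, a letter can only be decoded up to a short list. The iteration is what makes the reduction tolerate lists, and this is how we reach the full exponent $1/p$.

**Organization** Section 2 builds a network from a graph and bounds its chains of cuts. Section 3 realizes the network as a planar point cloud and proves the lower bound. Section 4 gives the matching algorithm, and Section 5 closes with a summary and some questions.

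## 2 Networks and Cuts

We write $[m]=\{1,\dots,m\}$, take logarithms in base $2$, and denote the independence number of a graph $G$ by $\alpha(G)$.

**Definition 1.** A *network* is a directed multigraph with a source $s$ and a sink $t$, built from single labelled arcs by series and parallel composition. A *cut* is a set $U$ of vertices with $s\in U$ and $t\notin U$. An arc $xy$ *leaves* $U$ if $x\in U$ and $y\notin U$. An *$\ell$-cut* is a cut whose leaving arcs carry at most $\ell$ distinct labels.

Fix a graph $G$ on $[m]$, $m\ge2$. Let $P$ be the word $12\cdots m$, and let $P^{-u}$ be this word with the letter $u$ deleted. The *test words* are $P$ and the concatenations
$$
P_{uv}=P^{-u}P^{-v},
$$
one for each ordered pair $(u,v)$ of adjacent vertices.

We define networks $\mathcal N_h$, with labels in $[m]^h$, by induction. The network $\mathcal N_0$ is one arc with the empty label. For $a\in[m]$, let $a\mathcal N_{h-1}$ denote a fresh copy of $\mathcal N_{h-1}$ with $a$ prefixed to every label. The *branch* of a test word $a_1\cdots a_r$ is the series composition of $a_1\mathcal N_{h-1},\dots,a_r\mathcal N_{h-1}$. Then $\mathcal N_h$ is the parallel composition of all the branches. It has at most $(2m^3)^h\le m^{4h}$ arcs.

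**Lemma 1.** *Let $I$ be a nonempty independent set of $G$, and let $\omega_1,\dots,\omega_\lambda$ list $I^h$ in lexicographic order. There is a map $\xi$ from the vertices of $\mathcal N_h$ to $\{0,\dots,\lambda\}$, with $\xi(s)=0$ and $\xi(t)=\lambda$, such that every arc $xy$ satisfies one of the following:*

(i) *$\xi(y)=\xi(x)$;*

(ii) *$\xi(y)=\xi(x)+1$ and the arc has label $\omega_{\xi(y)}$.*

*Proof.* The case $h=0$ is immediate. The increasing enumeration of $I$ is a subsequence of every test word, since $I$ omits $u$ or $v$ whenever these are adjacent. Choose one such subsequence in each branch. On its $j$th copy of $\mathcal N_{h-1}$, use the map given by induction, shifted by $(j-1)|I|^{h-1}$. On each remaining copy, let $\xi$ be constant. ∎

The next statement is a converse that allows cuts with several labels.

**Proposition 2.** *Let $U_1\subseteq\cdots\subseteq U_r$ be $\ell$-cuts of $\mathcal N_h$, not necessarily distinct, such that each arc leaves at most $c$ of them. Then*
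$$
r\le c\,m^{\ell}\,(\alpha(G)+1)^h .
$$

*Proof.* Write $\alpha=\alpha(G)$. There are no $0$-cuts, and $r\le c$ if $h=0$. We may therefore assume $\ell,h\ge1$ and use induction on $h$.

Each $U_i$ contains the source, but not the sink, of some copy $a\mathcal N_{h-1}$ in the branch of $P$. Assign one such letter $a$ to $U_i$. The cuts assigned to $a$ restrict to a chain of cuts of that copy. Call $U_i$ *pure* if the labels of all arcs leaving it begin with its assigned letter.

A cut that is not pure restricts to an $(\ell-1)$-cut. Summing over $a$, there are at most $m\cdot c\,m^{\ell-1}(\alpha+1)^{h-1}$ such cuts.

We claim that the letters of the pure cuts form an independent set. Suppose that $i<j$ and that $U_i,U_j$ are pure, with adjacent letters $u,v$. Let $y$ be the vertex between the two halves of the branch of $P_{uv}$. No label in the first half begins with $u$, so no arc there leaves $U_i$. Hence $y\in U_i\subseteq U_j$. No label in the second half begins with $v$, so $t\in U_j$, a contradiction.

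Thus, there are at most $\alpha\cdot c\,m^{\ell}(\alpha+1)^{h-1}$ pure cuts. Adding the two bounds proves the proposition. ∎

## 3 Hardness in the Plane

By a *planar instance of size $n$*, we mean the uniform probability measures $\mu,\nu$ on two $n$-point subsets of $\{0,\dots,n^2\}^2\subseteq\mathbb R^2$ that have $n-1$ points in common. The metric is Euclidean. Observables extend from subsets [11], so it does not matter whether $\theta_p$ is computed in $\mathbb R^2$ or in the union of the supports.

Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$. The Exponential Time Hypothesis [7] implies that 3-SAT on $v$ variables cannot be solved in time $2^{o(v)}$.

**Theorem 3 (Hardness).** *Let $p>1$ be rational.*

(i) *Let $\varepsilon>0$. Unless every problem in NP can be solved in quasi-polynomial time, no quasi-polynomial-time algorithm approximates $\theta_p$ within $(\log n)^{1/p-\varepsilon}$ on all planar instances of large size $n$.*

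(ii) *Assume the Exponential Time Hypothesis. There is $c_p>0$ such that no polynomial-time algorithm approximates $\theta_p$ within*
$$
c_p\left(\frac{\log n}{(\log\log n)^4}\right)^{1/p}
$$
*on all planar instances of large size $n$.*

We start from a weak form of Zuckerman's theorem [17], which derandomizes a result of Håstad [6]: *given a graph $G$ on $m$ vertices and a positive integer $\beta\le m$, it is NP-hard to distinguish $\alpha(G)\ge\beta$ from $\alpha(G)\le\beta/\sqrt m$.* Theorem 3 will follow from the next proposition.

**Proposition 4.** *For each rational $p>1$, there are constants $m_0$ and $C$ with the following property. Let $G$ have $m\ge m_0$ vertices, let $\beta\in[m]$, and let $k\ge\log^2m$ be a power of two. Put $L=\log k\cdot\log m$. In time $n^{O(1)}$, one can construct a rational $A>0$ and a planar instance $\mu,\nu$ of size $n$, with $k\le\log n\le CkL$, such that:*

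(i) *if $\alpha(G)\ge\beta$, then $\theta_p^p(\mu,\nu)\ge kA/2$;*

(ii) *if $\alpha(G)\le\beta/\sqrt m$, then $\theta_p^p(\mu,\nu)\le CLA$.*

### 3.1 Gaps, Codewords and Drawings

Let $X$ have $n+1$ points, two of which are $x_s$ and $x_t$. Let $\mu$ and $\nu$ be uniform on $X\setminus\{x_s\}$ and $X\setminus\{x_t\}$, respectively. Since $f$ may be replaced by $-f$, we only consider observables with $f(x_s)\le f(x_t)$.

**Definition 2.** A *gap* of $f$ is a bounded component of $\mathbb R\setminus f(X)$. The *value* $\operatorname{val}(f)$ is the sum of the $p$th powers of the lengths of the gaps contained in $[f(x_s),f(x_t)]$.

**Lemma 5.** $w_p^p(f_\sharp\mu,f_\sharp\nu)=\operatorname{val}(f)/n$.

*Proof.* List the values of $f$ with multiplicity as $y_0\le\cdots\le y_n$, with $f(x_s)=y_a$, $f(x_t)=y_b$ and $a\le b$. The monotone coupling, which is optimal, matches $y_{j+1}$ with $y_j$ for $a\le j<b$, and matches every other value with itself. ∎

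The codewords are chosen by the potential method of Erdős and Selfridge [4].

**Lemma 6.** *Let $2\le\tau\le k$ be even integers, and let $K\le2^{\tau/2}$. In time $2^{O(k)}$, one can find sets $S_1,\dots,S_K\subseteq[k]$ of size $k/2$ such that every $\tau$-element set is contained in $S_j$ for at most $2\log k+2$ indices $j$.*

*Proof.* Choose the sets one at a time. For a $\tau$-element set $T$, let $c(T)$ count the chosen sets that contain $T$, and put $\Sigma=\sum_T2^{\tau c(T)/2}$. Initially $\Sigma\le k^\tau$.

A random set of size $k/2$ contains $T$ with probability at most $2^{-\tau}$. Hence some choice, found by exhaustive search, multiplies $\Sigma$ by at most $1+2^{-\tau/2}$. After $K$ choices we have $\Sigma\le ek^\tau$, which gives the bound on $c(T)$. ∎

The following is a version of the visibility representation of a planar graph (cf. [15]).

**Lemma 7.** *A network with $Q$ arcs can be drawn, in polynomial time, in the unit grid on $[0,Q]\times[0,Q-1]$ as follows. The vertices $v$ become pairwise vertex-disjoint connected subgraphs $Y_v$, called wires. The arcs $xy$ become distinct horizontal grid edges, with left end in $Y_x$ and right end in $Y_y$. In particular, at most $2Q^2$ grid edges are used.*

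*Proof.* We draw the network in a rectangle whose left side lies in $Y_s$ and whose right side lies in $Y_t$. A single arc is drawn as $[0,1]\times\{0\}$.

For a series composition, glue the right side of the first rectangle to the left side of the second. Extend the outer sides to the common height.

For a parallel composition, place the second rectangle one unit above the first, with their left sides aligned. Add both vertical sides of the enclosing rectangle. Join the right side of the narrower rectangle to the new right side by a horizontal path.

In both operations, the width and the number of rows are subadditive. ∎

### 3.2 The Point Clouds

Let $G,\beta,k$ be as in Proposition 4. Let $q$ be the denominator of $p$, so that $q(p-1)$ is a positive integer. Set
$$
\ell=2\log k+2,\qquad h=3(q+4)\ell,\qquad \tau=2\lceil h\log m\rceil,\qquad \lambda=\beta^h,
$$
$$
\kappa=k^q,\qquad D=4km^{4h},\qquad R=D^{2q},\qquad N=R^p,\qquad M=N^{k+1}.
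$$
All of these are integers, and $D$ divides $N$. Since $m^\ell\ge4k^2$, we have
$$
\kappa^{p-1}\ge k,\qquad R\ge D>2\kappa k,\qquad N/R\ge D^2,\qquad m^{h/3-\ell}\ge2\kappa k^3. \tag{1}
$$
Moreover, $\tau$ and $\log N$ are $O(L)$, with constants depending only on $p$. We take $m_0\ge64$ so large that $\tau\le k$.

Lemma 6 assigns a set $S(\omega)\subseteq[k]$ of size $k/2$ to every $\omega\in[m]^h$. Each $\tau$-element set lies in $S(\omega)$ for at most $\ell$ words $\omega$. For one additional label $*$, we put $S(*)=[k]$.

Let $\mathcal N$ be the parallel composition of $\mathcal N_h$ with a *budget path*, which consists of $\lambda$ arcs labelled $*$ in series. The number $Q$ of arcs of $\mathcal N$ satisfies
$$
2kQ\le 2k(m^{4h}+\lambda)\le D. \tag{2}
$$

Each *level* $i\in[k]$ is given the length $g_i=R^{k+1-i}$, so that
$$
N^ig_i^p=M. \tag{3}
$$
For $S\subseteq[k]$, the *block* $B_S$ is the following sequence of lengths. For each $i\in S$ and $j\in[N^i]$, it has one term $g_i$, to which we attach the *time* $j/N^i$. The terms are ordered by time, and ties are broken by level. Thus $B_S$ is a subsequence of $B_{[k]}$, and the $p$th powers of its terms sum to $|S|M$. Put
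$$
H=\lambda\sum_{i=1}^kN^ig_i\le2\lambda N^kR .
$$

Draw $\mathcal N$ as in Lemma 7 and dilate the drawing by $H$. The set $X\subseteq\mathbb Z^2$ consists of:

(i) all lattice points on the wires;

(ii) on each arc with label $\omega$, the points whose distances from the left end are the partial sums of $B_{S(\omega)}$, followed by all lattice points from the last of these to the right end.

A *step* is a pair of consecutive points of $X$ on an edge of the drawing. Every step either has length $1$ or comes from a term of a block, in which case it has a level.

Choose $x_s\in X\cap Y_s$ and $x_t\in X\cap Y_t$, and define $\mu,\nu$ as in Section 3.1. Then $N^k\le n\le2Q^2(H+1)\le N^{k+6}$, and all coordinates are at most $QH\le n^2$. Hence $k\le\log n=O(kL)$, and the construction takes time $n^{O(1)}$. We set $A=\lambda M/n$.

### 3.3 Estimates for the Value

An arc *crosses* a gap $(a,b)$ of an observable $f$ if $f\le a$ at its left end and $f\ge b$ at its right end. The next lemma shows that a missing level is a barrier.

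**Lemma 8.** *An arc with label $\omega$ crosses at most $2\kappa N^i$ gaps longer than $g_i/\kappa$. If $i\notin S(\omega)$, it crosses at most $2\kappa N^i/D^2$ such gaps.*

*Proof.* A gap contains no value of $f$. So each crossed gap lies between the values at the two ends of a single step of the arc. Unit steps and steps of level greater than $i$ have length at most $g_i/R\le g_i/\kappa$, and therefore account for none of the gaps in question. Consequently, the number of these gaps is at most
$$
\frac{\kappa}{g_i}\sum_{j\in S(\omega),\ j\le i}N^jg_j .
$$
The numbers $N^jg_j$ form a geometric progression with ratio $N/R\ge D^2$. This gives both bounds. ∎

*Proof of Proposition 4(i).* Take an independent set of size $\beta$, and let $\omega_j$ and $\xi$ be as in Lemma 1. Extend $\xi$ to the budget path so that it increases by one along each arc. Let $Z$ be the concatenation of the blocks $B_{S(\omega_1)},\dots,B_{S(\omega_\lambda)}$, and let $z_j$ be the total length of the first $j$ blocks, with $z_0=0$.

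Define $f=z_{\xi(v)}$ on the wire $Y_v$. If $\xi$ is constant along an arc, let $f$ be constant there too. If $\xi$ rises from $j-1$ to $j$, then $B_{S(\omega_j)}$ is a subsequence of the block of that arc. Let $f$ increase by the full step length along the steps of this subsequence, and stay constant along the other steps.

The image $f(X)$ is exactly the set of partial sums of $Z$, including $0$, and it runs from $f(x_s)$ to $f(x_t)$. By (3),
$$
\operatorname{val}(f)=\lambda kM/2 .
$$

It remains to check that $f$ is 1-Lipschitz. Its values lie in $[0,H]$, and points on disjoint edges of the dilated grid are at distance at least $H$. Now take two points on the same edge, or on edges with a common end. Since $f$ is constant on vertical edges and 1-Lipschitz along horizontal ones, their values differ by at most the difference of their first coordinates. Lemma 5 now gives (i). ∎

*Proof of Proposition 4(ii).* Let $f$ be an observable with $f(x_s)\le f(x_t)$. We show that $\operatorname{val}(f)\le(\tau+5)\lambda M$, which suffices by Lemma 5. The Lipschitz condition will be used only along steps.

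*Step 1: charging the gaps to the budget path.* Follow the budget arcs, and the wires between them, to obtain a chain $x_s=x_0,x_1,\dots,x_e=x_t$ that repeats no step. Put
$$
y_j=\min\Big\{f(x_t),\ \max_{j'\le j}f(x_{j'})\Big\}.
$$
These numbers belong to $f(X)$, are nondecreasing, and run from $f(x_s)$ to $f(x_t)$. They satisfy $y_j-y_{j-1}\le\|x_j-x_{j-1}\|$. Each gap counted in $\operatorname{val}(f)$ lies in exactly one interval $[y_{j-1},y_j]$, and we charge it to the $j$th step.

A unit step contributes at most $1$. By (1) and (2), the total contribution of the unit steps is at most
$$
2Q^2H\le4Q^2\lambda MR/N\le\lambda M. \tag{4}
$$
A step of level $i$ contributes at most $g_i^p$. Call it *good* if a gap longer than $g_i/\kappa$ is charged to it. If it is not good, it contributes at most $(g_i/\kappa)^{p-1}g_i\le g_i^p/k$.

*Step 2: cells.* Divide each of the $\lambda$ budget blocks into $D$ *cells*, according to the time intervals $((j-1)/D,j/D]$. A cell $\mathcal C$ is a run of consecutive steps, of which $N^i/D$ have level $i$. The intervals $[y_{j-1},y_j]$ of its steps form an interval $J_{\mathcal C}$, and different cells give intervals with disjoint interiors.

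Call level $i$ *active* in $\mathcal C$ if at least $N^i/(kD)$ steps of level $i$ in $\mathcal C$ are good. Within one cell, an active level contributes at most $M/D$, and an inactive level at most $2M/(kD)$.

Call a cell *heavy* if it has at least $\tau$ active levels. A heavy cell contributes at most $kM/D$, and any other cell at most $(\tau+2)M/D$. If there are $r_0$ heavy cells, then (4) gives
$$
\operatorname{val}(f)\le(\tau+3)\lambda M+r_0\,kM/D. \tag{5}
$$

*Step 3: heavy cells give cuts.* Discard a heavy cell if the interior of $J_{\mathcal C}$ contains the value of $f$ at an end of some arc. At most $2Q$ cells are discarded. Let $r$ be the number that remain.

For a remaining cell $\mathcal C$, choose a gap in $J_{\mathcal C}$ longer than $1$. One exists because $\mathcal C$ has a good step and $g_i/\kappa>1$. Wires are connected by unit steps, so the values of $f$ on any wire lie on one side of this gap. Let $U_{\mathcal C}$ be the set of vertices of $\mathcal N_h$ whose wires lie below it. Then $U_{\mathcal C}$ is a cut, and these cuts form a chain because the gaps are linearly ordered.

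Suppose that an arc with label $\omega$ leaves $U_{\mathcal C}$. Since $\mathcal C$ was not discarded, $f\le\min J_{\mathcal C}$ at the left end of the arc and $f\ge\max J_{\mathcal C}$ at its right end. So the arc crosses every gap in $J_{\mathcal C}$. If $i$ is active in $\mathcal C$, the number of these gaps that are longer than $g_i/\kappa$ is at least
$$
\frac{N^i}{kD}>\frac{2\kappa N^i}{D^2}.
$$
Lemma 8 forces $i\in S(\omega)$. Thus $S(\omega)$ contains all the active levels of $\mathcal C$, of which there are at least $\tau$. By the choice of the codewords, $U_{\mathcal C}$ is an $\ell$-cut.

Now fix an arc and a level $i$. By the first bound of Lemma 8, the arc leaves $U_{\mathcal C}$ for at most $2\kappa kD$ cells in which $i$ is active. Hence it leaves at most $2\kappa k^2D$ of our cuts in all.

*Step 4: counting the cuts.* Since $m\ge64$, the hypothesis gives $\alpha(G)+1\le2\beta/\sqrt m\le\beta m^{-1/3}$. By Proposition 2 and (1),
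$$
r\le2\kappa k^2D\,m^{\ell-h/3}\lambda\le\lambda D/k .
$$
By (2), it follows that $r_0\le r+2Q\le2\lambda D/k$. Substituting in (5) yields $\operatorname{val}(f)\le(\tau+5)\lambda M$. ∎

*Proof of Theorem 3.* The ratio between the two thresholds in Proposition 4 is
$$
\Gamma=\frac{k}{2CL}\ge\frac{\log n}{2C^2L^2}.
$$
An approximation of $\theta_p$ within a factor smaller than $\Gamma^{1/p}$ distinguishes the two cases, and so solves an NP-hard problem. Graphs of bounded size can be treated directly. Note also that $\log k\le\log\log n$.

For (i), fix an integer $a\ge2$ with $a>2/(p\varepsilon)$. Let $k$ be the least power of two with $k\ge(\log m)^a$. Then $L\le(\log n)^{1/a}\log\log n$, so $\Gamma>(\log n)^{1-p\varepsilon}$ for large $m$. Since $\log n=(\log m)^{O(1)}$, both the reduction and the supposed algorithm run in time quasi-polynomial in $m$.

For (ii), a 3-SAT formula on $v$ variables reduces to a graph with $m\le v^a$ vertices, for an absolute integer constant $a$. Let $k$ be the least power of two with $k\ge m^{1/(2a)}$. Then $L=O((\log\log n)^2)$, so $\Gamma$ is at least a constant multiple of $\log n/(\log\log n)^4$. Since $\log n=O(\sqrt v\log^2v)$, a polynomial-time algorithm would decide the formula in time $2^{o(v)}$. ∎

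The same obstruction affects the top of the hierarchy of [9].

**Corollary 9.** *Theorem 3 remains true with $\theta_{p,\infty}$ in place of $\theta_p$ if the plane is replaced by an unweighted planar graph with $n^{O(1)}$ vertices, given as part of the input and equipped with the shortest path distance.*

*Proof.* Take the graph formed by all lattice points and unit segments of the dilated drawing. At every $x\in X$, attach a new path with $2H$ edges, ending at a vertex $a_x$. On $X$, the graph distance $d$ dominates the Euclidean distance, and the two agree on steps. Hence the proof of Proposition 4(ii) still bounds $\theta_p$, and therefore $\theta_{p,\infty}$.

For the observable $f$ constructed in part (i), set $\eta_x=\frac12+\frac{f(x)}{4H}\in[\frac12,1]$. For $x,z\in X$,
$$
\eta_x\,d(z,a_x)=\eta_x\big(2H+d(x,z)\big)\ge H+\frac{f(x)+d(x,z)}2\ge H+\frac{f(z)}2,
$$
with equality when $x=z$. Thus $\min_x\eta_x\,d(\cdot,a_x)$ agrees with $H+f/2$ on $X$. So part (i) holds for $\theta_{p,\infty}$ with the loss of a factor $2^p$, which does not affect the proof of Theorem 3. ∎

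## 4 Near-Optimal Observables

We now match the lower bound. In this section, $(X,d)$ is a metric space with $n\ge2$ points and $\mu,\nu$ are arbitrary probability measures on it. Distances and masses are rational numbers given in binary. Euclidean inputs are covered as well, since replacing $d$ by a rational metric between $d/2$ and $d$ changes $\theta_p$ by a factor of at most $2$.

**Theorem 10 (Approximation).** *Let $J=\lceil\log(12n^2)\rceil$. In polynomial time, one can compute observables $f_1,\dots,f_J$ such that, for every $p\ge1$,*
$$
\max_{j}w_p(f_{j\sharp}\mu,f_{j\sharp}\nu)\le\theta_p(\mu,\nu)\le24\,(4J)^{1/p}\max_{j}w_p(f_{j\sharp}\mu,f_{j\sharp}\nu).
$$

The proof isolates each length scale in a separate transport problem. To keep the ratio independent of the spread of the distances, we contract very short edges, a familiar device in metric embeddings (cf. [1]).

For $r>0$, give the pair $x,y$ the weight $0$ if $d(x,y)\le r/n$, and the weight $\min\{d(x,y),3nr\}$ otherwise. Let $d_r$ be the resulting shortest path pseudo-metric. Since a simple path has fewer than $n$ edges,
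$$
\min\{d,3nr\}-r\le d_r\le\min\{d,3nr\}. \tag{6}
$$
Define
$$
E(r)=\min_\pi\int(d_r(x,y)-r)_+\,d\pi(x,y),
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

Let $r_*$ be the largest integer power of two such that $3nr_*$ is at most the smallest positive distance. Let $\mathcal R$ be the set of integer powers of two in $[r_*,\operatorname{diam}X]$. Its size is polynomial in the input length.

**Lemma 11.** *For $p\ge1$, we have $\theta_p^p(\mu,\nu)\le2\cdot6^p\sum_{r\in\mathcal R}r^{p-1}E(r)$.*

*Proof.* Let $f$ be an observable, and let $(F,F')$ be the monotone coupling of $f_\sharp\mu$ and $f_\sharp\nu$. Given $r$, let $\chi\colon f(X)\to\mathbb R$ be an increasing map that shortens every gap longer than $3r$ to length $3r$ and preserves the other gaps. By (6),
$$
|\chi(f(x))-\chi(f(y))|\le\min\{d(x,y),3nr\}\le d_r(x,y)+r .
$$
Also, $|F-F'|\ge3r$ implies $|\chi(F)-\chi(F')|\ge3r$.

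The coupling $(\chi(F),\chi(F'))$ is monotone, so it minimizes the expectation of every convex function of the difference [14, Theorem 2.9]. Comparing it with the image of an optimal coupling for $E(r)$, we obtain
$$
r\,\mathbb P(|F-F'|\ge3r)\le\mathbb E\big(|\chi(F)-\chi(F')|-2r\big)_+\le E(r).
$$
Summing over the events $3r\le|F-F'|<6r$ gives
$$
w_p^p(f_\sharp\mu,f_\sharp\nu)\le6^p\sum_{r\in2^{\mathbb Z}}r^{p-1}E(r).
$$

The terms with $r\ge\operatorname{diam}X$ vanish. For $r\le r_*$, we have $d_r=3nr$ off the diagonal, so $E(r)=(r/r_*)E(r_*)$. These terms sum to at most twice the term at $r_*$. ∎

**Lemma 12.** *For $r\in\mathcal R$, one can compute in polynomial time functions $\Phi_r,\Psi_r\colon X\to r\mathbb Z$ and a function $u_r$, 1-Lipschitz for $d_r$, such that*
$$
\Phi_r\le u_r\le\Psi_r\qquad\text{and}\qquad\int\Phi_r\,d\mu-\int\Psi_r\,d\nu\ge E(r).
$$

*Proof.* Linear programming gives dual potentials $\phi,\psi$ with $\phi(x)-\psi(y)\le(d_r(x,y)-r)_+$ for all $x,y$, and $\int\phi\,d\mu-\int\psi\,d\nu=E(r)$. For $\zeta\in[0,1)$, put
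$$
\Phi_r=r\lfloor\phi/r+\zeta\rfloor,\qquad\Psi_r=r\lfloor\psi/r+\zeta\rfloor .
$$
Averaging over $\zeta$ returns $\phi$ and $\psi$. Hence one of the at most $2n+1$ possible outcomes satisfies the integral inequality. Fix such an outcome.

If $\Phi_r(x)>\Psi_r(y)$, then $\phi(x)>\psi(y)$, and so
$$
d_r(x,y)\ge r+\phi(x)-\psi(y)\ge\Phi_r(x)-\Psi_r(y).
$$
Thus $\Phi_r(x)-\Psi_r(y)\le d_r(x,y)$ for all $x,y$. We may take $u_r(z)=\max_x\big(\Phi_r(x)-d_r(x,z)\big)$. ∎

*Proof of Theorem 10.* Divide $\mathcal R$ into $J$ classes according to the residue of $\log r$ modulo $J$. Consider one class $r_1>r_2>\cdots$. By the choice of $J$,
$$
\sum_{i>j}3nr_i\le\frac{r_j}{2n}\qquad\text{for every }j. \tag{7}
$$
We associate with this class the function $f=\frac12\sum_iu_{r_i}$.

To see that $f$ is an observable, fix $x,y$, and let $j$ be the first index with $d_{r_j}(x,y)>0$. If there is none, then $f(x)=f(y)$. Otherwise $d(x,y)>r_j/n$, and (6) and (7) give
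$$
2|f(x)-f(y)|\le d(x,y)+\frac{r_j}{2n}\le2d(x,y).
$$

Next, put $\Delta_i=\Phi_{r_i}(x)-\Psi_{r_i}(y)\in r_i\mathbb Z$. Then $\Delta_i\le u_{r_i}(x)-u_{r_i}(y)\le3nr_i$. We claim that
$$
\sum_ir_i^{p-1}\Delta_i\le2\cdot4^p\,|f(x)-f(y)|^p. \tag{8}
$$
This is clear if all $\Delta_i$ vanish, so let $j$ be the first index with $\Delta_j\ne0$. By (7), the terms with $i>j$ sum to at most $r_j^p/2$. If $\Delta_j\le-r_j$, the left side of (8) is negative. If $\Delta_j\ge r_j$, it is at most $2\Delta_j^p$, while
$$
2\big(f(x)-f(y)\big)\ge\sum_{i\le j}\Delta_i-\sum_{i>j}3nr_i\ge\Delta_j/2 .
$$
This proves (8).

Integrate (8) against a coupling of $\mu$ and $\nu$ that is monotone with respect to $f$. By Lemma 12,
$$
\sum_ir_i^{p-1}E(r_i)\le2\cdot4^p\,w_p^p(f_\sharp\mu,f_\sharp\nu).
$$
Let $f_1,\dots,f_J$ be the observables of the $J$ classes. Summing over the classes and applying Lemma 11, we get
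$$
\theta_p^p(\mu,\nu)\le4\cdot24^p\sum_{j=1}^Jw_p^p(f_{j\sharp}\mu,f_{j\sharp}\nu).
$$
This gives the upper bound in the theorem. The lower bound holds by the definition of $\theta_p$. ∎

## 5 Summary and Discussion

For rational $p>1$, we have shown that $1/p$ is the optimal exponent of $\log n$ in a polynomial-time approximation of $\theta_p$, unless NP has quasi-polynomial-time algorithms. The exponent is the same in the Euclidean plane as in arbitrary metric spaces. The value of a given observable is found by sorting, so the lower bound applies to every polynomial-time procedure for choosing observables, whether it uses anchor points or training. For randomized procedures, the same reduction applies under the randomized forms of the hypotheses.

Several questions remain.

- Under the Exponential Time Hypothesis, our two bounds differ by a factor $O((\log\log n)^{4/p})$. Can this factor be removed?
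- Our reduction takes superpolynomial time, so we do not obtain hardness under the sole assumption $\mathrm P\ne\mathrm{NP}$. Which approximation factors are NP-hard?
- The algorithm of Theorem 10 solves exact transport problems, and so it is no faster than computing $w_p$. Can the same factor be reached in near-linear time for planar clouds?
- The hard clouds mix many sampling densities. Is a constant factor achievable for clouds sampled from densities bounded above and below on a square?

## References

[1] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[2] A. Bhangale, D. Chakraborty, R. Kumar. Hardness of approximation of (multi-)LCS over small alphabet. arXiv:2006.13449, 2020.

[3] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[4] P. Erdős, J. L. Selfridge. On a combinatorial game. *J. Combin. Theory Ser. A* 14, 1973.

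[5] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.* 182, 1999.

[7] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[8] T. Jiang, M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.* 24, 1995.

[9] E. Lopes dos Santos, L. Vicente Mauri, W. Mio, T. Needham. The observable Wasserstein distance. arXiv:2605.09916, 2026.

[10] D. Maier. The complexity of some problems on subsequences and supersequences. *J. ACM* 25, 1978.

[11] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[12] K. Nguyen. Optimal sliced Wasserstein via slicing measures. arXiv:2612.38371, 2026.

[13] J. Rabin, G. Peyré, J. Delon, M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM*, 2011.

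[14] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[15] R. Tamassia, I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* 1, 1986.

[16] J. Wang, M. Boedihardjo, Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. *ICML*, 2025. arXiv:2405.15441.

[17] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
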